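\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\renewcommand{\phi}{\varphi}
\def\O{\mathbf O}
\def\F{\mathbf F}
\def\M{\mathcal M}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\Z{\mathcal Z}
\def\TT{\mathcal T}
\def\PP{\mathcal P}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\rk}{\mathsf{rk}}

\title{The Price of Locality in Decentralized Norm-Guided Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  A norm is easiest to follow when its condition refers only to the beliefs of the agent it
  addresses. We ask when weighted norms about facts and joint decisions can be replaced by such local
  norms, allowing arbitrary belief formulas as conditions. Agents decide simultaneously on true but
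  incomplete beliefs. In every finite Kripke model, their worst-case violation weight is compared
  with that of the best policy designed for that model. We call the best achievable ratio the price
  of locality $\rho$. We prove that (i) local norms with ratio at most $\rho^2$ can be computed
  whenever $\rho$ is finite; (ii) deciding whether $\rho=1$ is EXPSPACE-complete, and when $\rho=1$,
  doubly exponential belief depth is sufficient and sometimes necessary; and (iii) the square cannot
  be improved, since for every rational $\alpha>1$ no algorithm distinguishes $\rho=\alpha$ from
  $\rho=\alpha^2$. All lower bounds hold for two agents.
\end{abstract}

\section{Introduction}
Regulations usually speak about the world: vehicles must yield if an ambulance is approaching, and
vehicles in a convoy must move together. The agents subject to them can act only on what they
believe. A designer must therefore turn the regulations into instructions that each agent can follow
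from its own point of view, often without knowing what information the agents will have once they
are deployed.

Engesser and Ciabattoni~\cite{EC26} study this issue for one acting agent in their doxastic deontic
logic LDLB. They single out \emph{local} problems, in which norms are conditioned on the agent's own
beliefs. For decision-sound local problems, they reduce the minimization of weighted violations to
MaxSAT, and they show that true beliefs make the result objectively optimal. They present locality
as a design pattern and leave simultaneous decisions by several agents to future work. This raises
two questions. When can a system of norms be put into local form without loss? And if some loss is
unavoidable, can a good local form be found? With several agents these questions are hard, because
what one agent should do depends on what the others will do, and hence on beliefs about their
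beliefs.

Several lines of work bear on them. Deontic logicians have studied obligations that depend on
knowledge~\cite{PPC06} and the passage from collective to individual obligations~\cite{GC07,TD17}.
The theory of knowledge in distributed systems~\cite{FHMV95} shows that particular coordination
tasks require nested or common knowledge~\cite{HM90,BM12}, and depth-bounded epistemic
planning~\cite{BBM24} limits the nesting used on a given task. Rules of bounded modal depth
correspond to constant-time algorithms in anonymous networks~\cite{Hella15}. Constraint satisfaction
in anonymous networks has been classified without a constant time bound~\cite{BD20}, and local
optimization has been classified on directed cycles without inputs~\cite{BKMSS26}. The result
closest to ours is the characterization of first-order definable constraint satisfaction problems by
Larose, Loten and Tardif~\cite{LLT07}, developed further in~\cite{BBDL21}. In normative terms it
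concerns full compliance. It does not address weighted norms, where a single rule has to work at all
degrees of violation at once and the agents may not know which degree is attainable.

We answer both questions for simultaneous one-shot decisions by agents whose beliefs are true but
incomplete. The given norms have Boolean conditions on facts and decisions. A \emph{local code}
gives each agent finitely many norms conditioned on its own beliefs, expressed by arbitrary nested
belief formulas. We compare the worst-case violation weight of a code, in every finite Kripke model,
with that of the best policy tailored to that model. The least achievable ratio is the \emph{price
of locality} $\rho$.

Our main result is an algorithm that decides whether $\rho$ is finite and, if so, constructs a code
of ratio at most $\rho^2$ (Theorem~\ref{thm:square}). In particular, it finds an optimal code
whenever there is one. Deciding whether there is one is EXPSPACE-complete, and optimal codes need,
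in the worst case, doubly exponential belief depth (Theorem~\ref{thm:exact}). Finally, the square is
exactly the limit of what can be computed: no algorithm achieves a ratio below $\rho^2$ on all
systems with $1<\rho<\infty$ (Theorem~\ref{thm:sharp}).

The proofs use the power structures of Feder and Vardi~\cite{FV98} and the idea, from~\cite{LLT07},
of connecting the two projections of a square. The central new step compresses a code of unknown
depth at all violation levels simultaneously, while paying its ratio only twice. The sharpness proof
adapts the loop agreement tasks of distributed computing~\cite{GK99,HR97}; other undecidable
problems about relaxations of constraint satisfaction appear in~\cite{Lar25}.

\section{Preliminaries: Weighted Norms and Beliefs}
We use the explicit conditional norms of~\cite{EC26}. The obligation $\O(\omega|\phi)$ is
\emph{violated} if $\phi\land\neg\omega$ holds, and the prohibition $\F(\omega|\phi)$ if
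$\phi\land\omega$ holds. All agents are assumed to be aware of the norms.

\begin{definition}
  A \emph{norm system} for agents $1,\dots,n$ consists of
  \begin{itemize}
    \item a finite set of \emph{facts}, whose valuations form the set $S$ of \emph{states};
    \item for each agent $i$, finitely many \emph{decision atoms} of its own and a satisfiable Boolean
          constraint on them, whose models form the set $D_i$ of \emph{decisions};
    \item finitely many norms with positive integer weights, whose contents are atoms and whose
          conditions are Boolean formulas over facts and decision atoms.
  \end{itemize}
  Let $D=D_1\times\dots\times D_n$. The \emph{cost} $c(s,d)$ of $d\in D$ in $s\in S$ is the total
  weight of the violated norms. The values of $c$ are the \emph{levels} of the system.
\end{definition}

\begin{remark}\label{rem:penalty}
  Any Boolean condition $\phi$ can be given a penalty $v$: take $\O(\omega|\phi)$ and
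  $\F(\omega|\phi)$, both of weight $v$. Exactly one of them is violated when $\phi$ holds.
\end{remark}

The subjective perspective of~\cite{EC26} adds reflexivity at the actual world to the KD45 relation
of the acting agent. Here all agents act, and we assume reflexivity for all of them at all worlds.
The relations are then equivalences.

\begin{definition}
  A \emph{situation} is a Kripke model $\M=(W,R_1,\dots,R_n,V)$ with $W$ finite and nonempty, each
  $R_i$ an equivalence relation, and $V:W\to S$. An \emph{$i$-cell} is a class of $R_i$, tagged with
  $i$. We write $w_i$ for the $i$-cell of a world $w$.

  A \emph{policy} $\sigma$ assigns a decision in $D_i$ to each $i$-cell, for every $i$. Its cost at
  $w$ is $c(V(w),\sigma(w))$, where $\sigma(w)=(\sigma(w_1),\dots,\sigma(w_n))$. We put
  \[
    \viol(\M,\sigma)=\max_{w\in W}c(V(w),\sigma(w))
    \quad\text{and}\quad
    \opt(\M)=\min_\sigma\viol(\M,\sigma).
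  \]
\end{definition}

Thus $\opt(\M)$ is the best guarantee available to a designer who knows $\M$, given that each agent
acts on its own information. We often specify a situation by giving each world a \emph{name} for each
agent; the $i$-cells are then the sets of worlds with the same name for $i$. Two cells are
\emph{adjacent} if they share a world, and $\dist$ is the resulting graph distance.

\section{Local Codes and the Price of Locality}
Belief formulas are built from facts using Boolean connectives and the operators $B_i$, with the
usual semantics and $\hat B_i=\neg B_i\neg$. An \emph{$i$-formula} is a Boolean combination of
belief formulas of the form $B_i\psi$. Its truth value is constant on each $i$-cell.

\begin{definition}
  A \emph{local code} $\kappa$ gives each agent $i$ finitely many weighted norms whose contents are
  decision atoms of $i$ and whose conditions are $i$-formulas. It has \emph{depth} $k\geq1$ if all
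  conditions have modal depth at most $k$. In a situation $\M$ it induces the policy $\kappa^\M$ in
  which each agent minimizes the violated weight of its own local norms, breaking ties by a fixed
  order on $D_i$.

  The \emph{ratio} of $\kappa$ is the least $\alpha\geq1$ such that
  $\viol(\M,\kappa^\M)\leq\alpha\cdot\opt(\M)$ for all $\M$, or $\infty$ if there is none. A code of
  ratio $1$ is \emph{optimal}. The \emph{price of locality} $\rho$ of the norm system is the least
  ratio of a local code.
\end{definition}

Note that $\viol$ always counts violations of the original norms. A finite ratio is $1$ or a
quotient of two positive levels, so the least ratio exists.

\begin{remark}\label{rem:format}
  In the local problems of~\cite{EC26}, conditions are Boolean combinations of chains of belief
  operators and negations applied to one atom. We allow all $i$-formulas, as the logic LDLB does. The
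  MaxSAT translation of~\cite{EC26} uses such conditions only through their truth values, so it still
  applies once the agent has evaluated them. For $n=1$ we always have $\rho=1$, since a code can
  prescribe a subjectively optimal decision for each set of states the agent may consider possible.
\end{remark}

\begin{example}\label{ex:convoy}
  We extend the vehicle scenario of~\cite{EC26} to a convoy of two cars. Let $e$ stand for an
  approaching emergency vehicle and $r_i$ for car $i$ moving right. The norms are $\O(r_i|e)$ of
  weight $2$ and $\F(r_i|\neg e)$ of weight $1$, for $i=1,2$, together with $\O(r_1|r_2)$ and
  $\O(r_2|r_1)$ of weight $3$. The costs are:
  \[
    \begin{array}{c|ccc}
             & \ \text{neither moves}\  & \ \text{one moves}\  & \ \text{both move}\  \\ \hline
      \neg e & 0                        & 4                    & 2                    \\
      e      & 4                        & 5                    & 0
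    \end{array}
  \]
  A connected situation has optimum $0$ if $e$ has the same value at all its worlds, and $2$
  otherwise. The code with norms $\O(r_i|\hat B_ie)$ and $\F(r_i|B_i\neg e)$ costs $0$ in the first
  case and at most $4$ in the second. Hence $\rho\leq2$.
\end{example}

It is convenient to describe codes semantically. The \emph{$k$-type} of an $i$-cell $x$ is defined by
$\tp^0(x)=i$ and
\[
  \tp^{k+1}(x)=\bigl(i,\{(V(w),\tp^k(w_1),\dots,\tp^k(w_n))\mid w\in x\}\bigr).
\]
There are finitely many $k$-types. The $k$-type of an $i$-cell determines all $i$-formulas of depth at
most $k$, and is itself defined by such a formula (cf.~\cite{BRV01}). A code of depth $k$ therefore
acts as a function from $k$-types to decisions. Conversely, any such function is implemented by the
norms $\O(\delta|\phi_\delta)$ and $\F(\delta|\neg\phi_\delta)$, where $\phi_\delta$ defines the
types at which the atom $\delta$ is to be true. We identify codes with these functions.

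A \emph{morphism} $f:\M\to\M'$ is a map on worlds that preserves states and each $R_i$. It induces a
map on cells, so a policy $\sigma$ on $\M'$ \emph{pulls back} to a policy $\sigma f$ on $\M$ of no
greater cost. We regard nonempty sets of worlds as subsituations. The \emph{neighborhood} $N_k(w)$ is
the union of all cells at distance less than $k$ from some cell of $w$.

\begin{lemma}\label{lem:types}
  Let $k\geq1$, let $x$ be a cell of $\M$, and let $f$ be a morphism from a subsituation of $\M$ to
  $\M'$. Suppose that every cell at distance less than $k$ from $x$ lies in the domain of $f$ and is
  mapped onto the corresponding cell of $\M'$. Then $\tp^k(x)=\tp^k(f(x))$.
\end{lemma}

\begin{proof}
  By induction on $k$. For $w\in x$ and each $j$, the cells $w_j$ and $f(w)_j$ have the same
  $(k-1)$-type. This is trivial for $k=1$ and is the induction hypothesis otherwise. As $f$ preserves
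  states and maps $x$ onto $f(x)$, the sets defining the two $k$-types are equal. \qed
\end{proof}

\section{Computing Codes up to Squaring}\label{sec:square}
We extract from any code of ratio $\alpha$ a finite object whose existence can be checked without
knowing the depth of the code. We then turn any such object into a code of ratio at most $\alpha^2$.

\subsection{Canonical Situations and Transitions}
For a level $t$, let $\TT_t$ be the situation whose worlds are the pairs $(s,d)$ with
$c(s,d)\leq t$. The world $(s,d)$ has state $s$ and name $d_i$ for agent $i$. A policy of cost at
most $t$ on $\M$ is the same thing as a morphism $\M\to\TT_t$.

Call a tuple of nonempty sets $G_i\subseteq D_i$ \emph{$t$-supported} in $s$ if every element of every
$G_i$ is the $i$th coordinate of some $d\in G_1\times\dots\times G_n$ with $c(s,d)\leq t$. The worlds
of $\PP_t$ are all $(s,G_1,\dots,G_n)$ with this property, with state $s$ and name $G_i$ for agent
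$i$. This is the power structure of~\cite{FV98}. Taking singletons gives a morphism
$\TT_t\to\PP_t$, and inclusion gives $\PP_t\to\PP_u$ for $t\leq u$.

\begin{lemma}\label{lem:local}
  Let $\kappa$ have depth $k$ and finite ratio $\alpha$, and let $w$ be a world of $\M$. If $N_k(w)$
  has a morphism to $\PP_t$, then $\kappa^\M$ costs at most $\alpha t$ at $w$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:types}, the cells of $w$ have the same $k$-types in $\M$ and in $N_k(w)$. We may
  thus assume that there is a morphism $\M\to\PP_t$. Let $G(x)$ be the name of the image of a cell $x$.
  Let $\M'$ consist of all $(v,d)$ with $v\in W$, $d\in\prod_jG(v_j)$ and $c(V(v),d)\leq t$, with state
  $V(v)$ and name $(v_i,d_i)$ for agent $i$. Choosing $d_i$ at $(v_i,d_i)$ shows $\opt(\M')\leq t$. By
  supportedness, the projection $\M'\to\M$ is surjective and maps cells onto cells. It therefore
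  preserves types, and $\viol(\M,\kappa^\M)=\viol(\M',\kappa^{\M'})\leq\alpha t$. \qed
\end{proof}

\begin{definition}
  For a number $b\geq0$, a \emph{$b$-transition} of length $\ell$ on a situation is a sequence
  $\sigma^0,\dots,\sigma^\ell$ of policies, each costing at most $b$ at every world, in which
  consecutive policies differ for at most one agent.
\end{definition}

Transitions pull back along morphisms and can be lengthened by repeating a policy. They also tolerate
agents being slightly out of step:
\begin{quote}
  $(*)$ If at a world $w$ each agent follows $\sigma^h$ or $\sigma^{h+1}$, then the joint decision is
  $\sigma^h(w)$ or $\sigma^{h+1}(w)$, and so costs at most $b$.
\end{quote}

\subsection{From Codes to Certificates}
A code must cope with situations that resemble $\M$ at one end and $\M'$ at the other. This forces a
transition between its behaviors on the two.

\begin{lemma}\label{lem:cylinder}
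  Let $\kappa$ have depth $k$ and finite ratio $\alpha$. Let $f:\Z\to\M$ and $f':\Z\to\M'$ be
  morphisms, where $\M$ and $\M'$ have morphisms to $\PP_t$. Then there is an $\alpha t$-transition on
  $\Z$ of length $n(4k+2)$ from $\kappa^\M f$ to $\kappa^{\M'}f'$.
\end{lemma}

\begin{proof}
  For $0\leq r\leq n(4k+2)$, let the \emph{clock} of agent $i$ at time $r$ be
  $\lfloor(r+n-i)/n\rfloor$. The clocks at one time differ by at most one, exactly one clock advances
  from $r$ to $r+1$, and at time $nh$ all clocks show $h$. Call a clock value \emph{early} if it is at
  most $k$, and \emph{late} if it is at least $3k+2$.

  Taking $\Z,\M,\M'$ to be disjoint, we define a situation $\Y$ whose worlds are the pairs $(v,r)$,
  for $r$ in the above range, such that
  \[
    v\in\Z,\qquad\text{or}\quad v\in\M\text{ and }r\leq nk,\qquad\text{or}\quad
    v\in\M'\text{ and }r\geq n(3k+2).
  \]
  The state of $(v,r)$ is that of $v$. Its name for agent $i$ is $(x,h)$, where $h$ is the clock of $i$
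  at time $r$ and $x$ is the $i$-cell of $v$, with one exception: for $v\in\Z$ we use the $i$-cell of
  $f(v)$ if $h$ is early, and that of $f'(v)$ if $h$ is late. Adjacent cells have clock values
  differing by at most one.

  Let $\Y^-$ consist of the worlds with no late clock. Sending $(v,r)$ to $f(v)$ for $v\in\Z$, and to
  $v$ for $v\in\M$, is a morphism $\Y^-\to\M$. A cell $(x,h)$ with $h$ early lies in $\Y^-$ and is
  mapped onto $x$, since it contains $(v,nh)$ for all $v\in x$. By Lemma~\ref{lem:types}, $(x,0)$ has
  the same $k$-type as $x$. Symmetrically, the set $\Y^+$ of worlds with no early clock has a morphism
  to $\M'$, and $(x,4k+2)$ has the same $k$-type as the cell $x$ of $\M'$.

  The clock values occurring in a neighborhood $N_k(y)$ differ by at most $2k+1$. Hence $N_k(y)$ lies
  in $\Y^-$ or in $\Y^+$, and so has a morphism to $\PP_t$. By Lemma~\ref{lem:local}, $\kappa^\Y$ costs
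  at most $\alpha t$ everywhere. Let $\sigma^r$ be its pullback along the morphism $v\mapsto(v,r)$ from
  $\Z$ to $\Y$. Then $\sigma^r$ and $\sigma^{r+1}$ differ only for the agent whose clock advances. By
  the equalities of types above, the first policy is $\kappa^\M f$ and the last is $\kappa^{\M'}f'$.
  \qed
\end{proof}

\begin{example}\label{ex:convoy2}
  The convoy of Example~\ref{ex:convoy} has $\rho=2$. Let $\Z=\M$ have a single world, where $e$ is
  false. Let $\M'$ add a world where $e$ is true, which neither car can distinguish from the first. A
  code of ratio $\alpha<2$ moves neither car in $\M$ and both in $\M'$. Lemma~\ref{lem:cylinder} gives a
  $2\alpha$-transition on $\Z$ between these choices. It must pass through a choice where only one car
  moves, at cost $4>2\alpha$, a contradiction. This is the coordinated attack argument of~\cite{HM90}.

  Each level on its own causes no difficulty: the code of Example~\ref{ex:convoy} attains $0$ whenever
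  this is possible, and always moving right guarantees $2$. What fails is meeting both guarantees with
  one code. If the two convoy norms have weight $1$ instead of $3$, the code of Example~\ref{ex:convoy}
  is optimal.
\end{example}

The \emph{product} $\M\times\M'$ consists of the pairs $(w,w')$ of worlds with the same state, with
name $(w_i,w'_i)$ for agent $i$. Its projections $\pi_1,\pi_2$ are morphisms.

\begin{definition}\label{def:certificate}
  An \emph{$\alpha$-certificate} of length $\ell\geq1$ consists of a policy $\beta_t$ on $\PP_t$ for
  every level $t$ and, for all levels $t,u$, an $(\alpha\max(t,u))$-transition
  $H^0_{t,u},\dots,H^\ell_{t,u}$ on $\PP_t\times\PP_u$ from $\beta_t\pi_1$ to $\beta_u\pi_2$.
  A \emph{small certificate} is defined in the same way, with $\alpha=1$ and with $\TT_t,\TT_u$ in
  place of $\PP_t,\PP_u$.
\end{definition}

Restricting $H^0_{t,t}$ to the diagonal shows that $\beta_t$ costs at most $\alpha t$.

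\begin{proposition}\label{prop:necessary}
  If some code has finite ratio $\alpha$, then there is an $\alpha$-certificate. If some code is
  optimal, then there is a small certificate.
\end{proposition}

\begin{proof}
  Put $\beta_t=\kappa^{\PP_t}$ and apply Lemma~\ref{lem:cylinder}, at level $\max(t,u)$, to the
  projections of $\PP_t\times\PP_u$. For the second claim use $\TT_t$ and $\TT_u$ instead. \qed
\end{proof}

\subsection{From Certificates to Codes}
Fix an $\alpha$-certificate of length $\ell$. We use it twice. First, each agent computes a shortlist
of decisions such that the shortlists are supported within a factor $\alpha$ of the optimum. Second,
the shortlists are converted into decisions, which costs another factor $\alpha$.

\begin{lemma}\label{lem:shortlist}
  One can assign to each $i$-cell $x$ of each situation $\M$ a nonempty set $G(x)\subseteq D_i$,
  depending only on $\tp^{4\ell}(x)$, such that $(G(w_1),\dots,G(w_n))$ is
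  $(\alpha\cdot\opt(\M))$-supported in $V(w)$ for every world $w$.
\end{lemma}

\begin{proof}
  For a level $t$ and an $i$-cell $x$, we define the set $A^m_t(x)$ of decisions that survive $m$ rounds
  of looking ahead at level $t$. Let $A^0_t(x)=D_i$. Let $a\in A^{m+1}_t(x)$ iff for every $w\in x$
  there is a \emph{witness} $d\in D$ with
  \[
    d_i=a,\qquad c(V(w),d)\leq t,\qquad d_j\in A^m_t(w_j)\ \text{ for all }j\neq i.
  \]
  The set $A^m_t(x)$ depends only on $\tp^m(x)$. By induction on $m$, we have
  $A^{m+1}_t(x)\subseteq A^m_t(x)$, and $\sigma(x)\in A^m_t(x)$ for every policy $\sigma$ of cost at
  most $t$. Let $\lambda^m(x)$ be the least level $t$ with $A^m_t(x)\neq\emptyset$. If $x$ and $y$ are
  equal or adjacent, then $A^{m+1}_t(y)\neq\emptyset$ implies $A^m_t(x)\neq\emptyset$. For such cells,
  therefore,
  \begin{equation}\label{eq:lambda}
    \lambda^m(x)\leq\lambda^{m+1}(y)\leq\opt(\M).
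  \end{equation}

  A decision that survives finitely many rounds can be continued through adjacent cells only for a
  while. The idea is to start a fresh decision in good time and to hand over to it along a transition.
  A \emph{draft} at $x$ records such a handover after $h$ steps. It is a tuple $(h,t,u,a,a')$, with
  $0\leq h<\ell$ and levels $t,u$, such that
  \[
    t\leq\lambda^{3\ell+h}(x),\quad u\leq\lambda^{2\ell+h}(x),\quad
    a\in A^{\ell-h}_t(x),\quad a'\in A^{2\ell-h}_u(x).
  \]
  Witnesses for $a$ and $a'$ at any world of $x$ show that $(\{a\},\{a'\})$ is an $i$-cell of
  $\PP_t\times\PP_u$. The draft \emph{proposes} the decision $H^h_{t,u}(\{a\},\{a'\})$. Let $G(x)$ be
  the set of all decisions proposed by drafts at $x$. It depends only on $\tp^{4\ell}(x)$. It is
  nonempty, because $(0,t,t,a,a)$ is a draft for $t=\lambda^{2\ell}(x)$ and $a\in A^{2\ell}_t(x)$.

  To prove supportedness, take a draft $(h,t,u,a,a')$ at $w_i$ and witnesses $d,d'$ for $a,a'$ at $w$.
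  They give a world of $\PP_t\times\PP_u$ with state $V(w)$ and names $(\{d_j\},\{d'_j\})$. At this
  world, let agent $i$ follow $H^h_{t,u}$ and all others $H^{h+1}_{t,u}$. Agent $i$ then takes the
  proposed decision. By $(*)$ and~\eqref{eq:lambda}, the cost is at most
  $\alpha\max(t,u)\leq\alpha\cdot\opt(\M)$.

  It remains to check that the decision of each $j\neq i$ lies in $G(w_j)$. By~\eqref{eq:lambda} and the
  choice of witnesses,
  \begin{align*}
    t & \leq\lambda^{3\ell+h+1}(w_j), & d_j  & \in A_t^{\ell-h-1}(w_j),  \\
    u & \leq\lambda^{2\ell+h+1}(w_j), & d'_j & \in A_u^{2\ell-h-1}(w_j).
  \end{align*}
  If $h+1<\ell$, then $(h+1,t,u,d_j,d'_j)$ is a draft at $w_j$ proposing the decision of $j$. If
  $h+1=\ell$, that decision is $\beta_u(\{d'_j\})$, and we have $u\leq\lambda^{3\ell}(w_j)$ and
  $d'_j\in A^\ell_u(w_j)$. Let $u'=\lambda^{2\ell}(w_j)$ and $a''\in A^{2\ell}_{u'}(w_j)$. Then
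  $(0,u,u',d'_j,a'')$ is a draft at $w_j$, and it proposes $\beta_u(\{d'_j\})$. \qed
\end{proof}

If the agents knew a level $t$ at which all shortlists are supported, they could apply $\beta_t$. But
the least such level may depend on arbitrarily distant worlds. We therefore let the level vary slowly
across the situation.

\begin{proposition}\label{prop:sufficient}
  From an $\alpha$-certificate of length $\ell$ for a system with $L$ levels, one can compute a code of
  depth $\ell(L+4)$ and ratio at most $\alpha^2$.
\end{proposition}

\begin{proof}
  Let $t_0<\dots<t_{L-1}$ be the levels, and fix a situation $\M$. Let $\rk(w)$ be the least $q$ such
  that $(G(w_1),\dots,G(w_n))$ is $t_q$-supported in $V(w)$, and let $q^*=\max_w\rk(w)$. Since every
  cost is a level, Lemma~\ref{lem:shortlist} gives $t_{q^*}\leq\alpha\cdot\opt(\M)$. Define the
  \emph{height} of a cell by
  \[
    \eta(x)=\max\{\ell\cdot\rk(w)-\dist(x,w_j)\mid w\in W,\ 1\leq j\leq n\}.
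  \]
  Heights of adjacent cells differ by at most one, and
  \begin{equation}\label{eq:height}
    0\leq\ell\cdot\rk(w)\leq\eta(x)\leq\ell q^*\qquad\text{for all }w\in x.
  \end{equation}
  As $\eta(x)\geq0$, it is also the maximum of $\ell\cdot\rk(w)-m$ over all walks of length
  $m\leq\ell(L-1)$ from $x$ and all worlds $w$ in the last cell of the walk. Hence it is determined by
  the type of $x$ of depth $\ell(L-1)+1+4\ell\leq\ell(L+4)$.

  Write $\eta(x)=q\ell+h$ with $0\leq h<\ell$. The code prescribes at $x$ the decision
  \[
    \beta_{t_q}(G(x))\quad\text{if }h=0,\qquad\text{and}\qquad
    H^h_{t_q,t_{q+1}}(G(x),G(x))\quad\text{if }h>0.
  \]
  This is well defined by~\eqref{eq:height}: worlds in $x$ have rank at most $q$, so $G(x)$ is a cell of
  $\PP_{t_q}$, and $h>0$ implies $q<q^*$.

  Consider a world $w$, and let $q\ell+h$, with $0\leq h<\ell$, be the least height of its cells. Then
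  $\rk(w)\leq q$, so $g=(V(w),G(w_1),\dots,G(w_n))$ is a world of $\PP_{t_q}$. If all cells of $w$ have
  height $q\ell$, the agents follow $\beta_{t_q}$ at $g$, and $q\leq q^*$. Otherwise $q+1\leq q^*$, and
  each agent follows $H^h_{t_q,t_{q+1}}$ or $H^{h+1}_{t_q,t_{q+1}}$ at $(g,g)$. This includes agents of
  height $q\ell$ or $(q+1)\ell$, by the conditions on the two ends of the transition. In both cases,
  using $(*)$ in the second, the cost is at most $\alpha t_{q^*}\leq\alpha^2\cdot\opt(\M)$.

  Finally, all quantities above can be evaluated by recursion on a type, so the code can be tabulated.
  If the evaluation fails on a formal type, then no cell has that type and any decision will do. \qed
\end{proof}

\begin{theorem}\label{thm:square}
  There is an algorithm that, given a norm system, computes $\gamma\in[1,\infty]$ with
  $\gamma\leq\rho\leq\gamma^2$ and, if $\rho$ is finite, a local code of ratio at most
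  $\gamma^2\leq\rho^2$.
\end{theorem}

\begin{proof}
  For a given rational $\alpha$, the existence of an $\alpha$-certificate is decidable: there are
  finitely many choices of the $\beta_t$, and finding a transition is a reachability problem in a finite
  graph of policies. Test $\alpha=1$ and all quotients $\alpha>1$ of positive levels. Let $\gamma$ be
  the least value that has a certificate, or $\infty$ if none has.
  Proposition~\ref{prop:necessary} gives $\gamma\leq\rho$. If $\gamma$ is finite,
  Proposition~\ref{prop:sufficient} gives a code of ratio at most $\gamma^2$. \qed
\end{proof}

\section{When Locality Costs Nothing}\label{sec:exact}
Since $\rho=1$ iff $\gamma=1$, the existence of an optimal code is decidable. We now determine the
complexity of this problem and the depth that optimal codes require.

\subsection{Small Certificates}
The situations $\PP_t$ can be exponentially larger than $\TT_t$. For optimal codes we can avoid them by
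using the following result of Feder and Vardi (\cite[Theorem~5]{FV98}, see
also~\cite[Lemma~2.1]{LLT07}). \emph{If a finite relational structure $\mathbb A$ has no homomorphism
to a finite structure $\mathbb B$, then there are finite structures that have a homomorphism to
$\mathbb A$, have none to $\mathbb B$, and whose incidence graphs have arbitrarily large girth.}

This applies to situations. View the cells as elements, and a world $w$ as a tuple $(w_1,\dots,w_n)$ in
a relation indexed by $V(w)$. Conversely, in a structure with a homomorphism to such a structure, each
element occurs in at most one coordinate, so its tuples form a situation. The incidence graph joins each
world to its cells. The next proof follows the bounded-diameter method of~\cite{LLT07}.

\begin{lemma}\label{lem:round}
  If there is a small certificate, then $\opt(\PP_t)\leq t$ for every level $t$.
\end{lemma}

\begin{proof}
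  Let $\ell$ be the length of the certificate, and suppose $\opt(\PP_t)>t$. By the result above, there is
  a situation $\X$ with a morphism to $\PP_t$, with $\opt(\X)>t$, and with no cycle of length less than
  $4\ell+8$ in its incidence graph. Choose $\X$ with the fewest worlds.

  The incidence graph is not a forest. Otherwise we could root each component at a cell, pick a
  decision from the set naming its image in $\PP_t$, and extend this choice outwards through the worlds by
  supportedness, at cost at most $t$. A shortest cycle has no shortcuts, so it contains worlds $w,w'$
  such that $\dist(w_i,w'_j)\geq\ell$ for all $i,j$. By minimality, $\X$ has a policy $\sigma$ of cost at
  most $t$ everywhere except at $w'$, and a policy $\sigma'$ of cost at most $t$ everywhere except at $w$.

  Let $h(x)=\min(\ell,\min_i\dist(x,w_i))$. At a cell $x$, choose $\beta_t(\sigma(x))$ if $h(x)=0$,
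  choose $\beta_t(\sigma'(x))$ if $h(x)=\ell$, and choose $H^{h(x)}_{t,t}(\sigma(x),\sigma'(x))$
  otherwise. At $w$ the agents follow $\beta_t$ at the world $(V(w),\sigma(w))$ of $\TT_t$. At $w'$ they
  follow it at $(V(w'),\sigma'(w'))$. At any other world, $\sigma$ and $\sigma'$ give a world of
  $\TT_t\times\TT_t$, and $(*)$ applies. Thus the choices are well defined and cost at most $t$
  everywhere, contradicting $\opt(\X)>t$. \qed
\end{proof}

\begin{proposition}\label{prop:small}
  A norm system has an optimal code iff it has a small certificate. If it has $L$ levels, a small
  certificate of length $\ell$ yields an optimal code of depth $\ell(L+4)$.
\end{proposition}

\begin{proof}
  Necessity is part of Proposition~\ref{prop:necessary}. Conversely, Lemma~\ref{lem:round} gives
  morphisms $g_t:\PP_t\to\TT_t$. Pulling back the policies along $g_t$ and the transitions along
  $g_t\times g_u$ gives a $1$-certificate of length $\ell$. Now apply
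  Proposition~\ref{prop:sufficient}. \qed
\end{proof}

\subsection{Transitions That Simulate Computations}
For the lower bounds we let a transition between two levels carry out a computation. Simulating
machines by reversible local changes is a standard technique for reconfiguration problems,
e.g.~\cite{Wro18}. We need a version for two agents.

Fix a deterministic Turing machine that stays on the tape squares $1,\dots,2^m-1$. Let $C_0$ be its
initial configuration and $C_f$ its unique accepting configuration, which has no successor. Both tapes
are blank except for end markers and, in $C_0$, the input word. A \emph{step} is a tuple
$\tau=(q,h,a,q',h',a')$ such that the machine, reading $a$ on square $h$ in control state $q$, writes
$a'$, moves to square $h'$ and enters $q'$. Below, these letters always denote the components of $\tau$.

Agent~1 has registers $x_g$ and agent~2 has registers $y_g$, for $0\leq g<2^m$. Register $x_0$ holds a
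step or a pair of a control state and a square. Register $y_0$ holds a possible value of $x_0$ or a
marked step $\tau^-$ or $\tau^+$. For $g\geq1$, $x_g$ holds a tape symbol, and $y_g$ a tape symbol or
$\star$. An assignment to all registers is \emph{consistent} if
\begin{enumerate}[label=(\roman*)]
  \item $y_0=x_0$, or $y_0=\tau^-$ and $x_0\in\{(q,h),\tau\}$, or $y_0=\tau^+$ and
        $x_0\in\{\tau,(q',h')\}$;
  \item $y_g\in\{x_g,\star\}$ for all $g\geq1$;
  \item $y_g=\star$ only if $x_0$ is a step $\tau$ with $h=g$; and
  \item $y_0=\tau^-$ only if $x_h=a$, and $y_0=\tau^+$ only if $x_h=a'$.
\end{enumerate}
Each instance of these conditions involves one register of each agent. Values for such a pair of
registers are \emph{compatible} if they satisfy all instances involving that pair. For a configuration
$C$, let $[C]$ be the consistent assignment in which both agents hold its control state and head
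position in register $0$, and its tape in the other registers.

\begin{lemma}\label{lem:machine}
  The machine accepts iff $[C_0]$ can be turned into $[C_f]$ through consistent assignments by moves that
  each change the registers of one agent. The number of moves is at least the length of the computation.
\end{lemma}

\begin{proof}
  A step $\tau$ is simulated by the seven moves
  \begin{gather*}
    y_0:=\tau^-;\quad x_0:=\tau;\quad (y_0,y_h):=(\tau,\star);\quad x_h:=a';\\
    (y_0,y_h):=(\tau^+,a');\quad x_0:=(q',h');\quad y_0:=(q',h').
  \end{gather*}
  Conversely, decode the registers of agent~1 as a configuration. If $x_0$ is a pair, use it together
  with the tape $(x_g)_{g\geq1}$. If $x_0=\tau$, use $(q,h)$ and this tape with square $h$ reset to $a$.
  Moves of agent~2 do not affect the result, so consider a move of agent~1. If $x_0$ stays fixed, then by
  (ii) and (iii) only a square that is reset can change, and the decoded configuration stays the same.
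  If $x_0$ changes, then by (i) $y_0$ is a marked step and one of the two values of $x_0$ is a pair. By
  (iii) no register holds $\star$, so by (ii) the tape is unchanged. By (iv), the two decoded
  configurations are equal if $y_0=\tau^-$, and one is the successor of the other if $y_0=\tau^+$.

  Thus $C_0$ and $C_f$ are connected by forward and backward steps, at most one per move. The machine is
  deterministic and $C_f$ has no successor. Hence such a step preserves the property of leading to
  $C_f$, and changes the time needed to do so by one. Both claims follow. \qed
\end{proof}

We define a norm system for two agents. Its $2m$ facts encode a pair $(g,g')$, which assigns register
$g$ to agent~1 and register $g'$ to agent~2. A decision either names one of the agent's registers
together with a value for it, or is a special decision $\mathit{pass}$. In a state $(g,g')$, a joint
decision is
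\begin{itemize}
  \item \emph{ideal} if the agents name their assigned registers with the values in $[C_0]$;
  \item \emph{acceptable} if they name their assigned registers with compatible values, or if each agent
        either passes or names its assigned register with the value in $[C_f]$.
\end{itemize}
Ideal decisions are acceptable. We put a penalty of $1$ on not being ideal and another on not being
acceptable. By Remark~\ref{rem:penalty} this takes four norms of weight $1$. Their conditions and the
decision constraints involve only the transition table, the input word, and equality and successor tests
on $m$-bit numbers. They are therefore Boolean formulas computable in time polynomial in $m$ and the
length of the input word.

\begin{proposition}\label{prop:hard}
  This system has an optimal code iff the machine accepts. If it has one of depth $k$, the computation
  has length at most $8k+4$.
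\end{proposition}

\begin{proof}
  Call an $i$-cell \emph{uncertain} if the register assigned to $i$ is not constant on it. A situation has
  optimum $0$ if it has no uncertain cell. Otherwise it has optimum $1$, attained when both agents always
  pass.

  Suppose the machine accepts. Reversing the sequence of Lemma~\ref{lem:machine} gives consistent
  assignments $b^0=[C_f],\dots,b^\ell=[C_0]$. Let the code pass at uncertain cells. At any other cell, let
  $j\geq1$ be the distance to the nearest uncertain cell (possibly $\infty$), and name the assigned
  register with its value in $b^{\min(j-1,\ell)}$. This code has depth $\ell+2$. At a world with an
  uncertain cell, each agent passes or uses $[C_f]$. At any other world, the agents use equal or
  consecutive assignments, so their values are compatible. The code is thus always acceptable, and it is
  ideal if there are no uncertain cells.

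  Conversely, let $\kappa$ be optimal and of depth $k$. Let $\Z$ have one world for each state $(g,g')$,
  with names $g$ and $g'$. Let $\M'$ have the same worlds and a single cell for each agent. Then
  $\kappa^\Z$ is given by $[C_0]$, and in $\M'$ both agents pass. Apply Lemma~\ref{lem:cylinder} with
  $\M=\Z$, $t=1$ and the identity maps on worlds. It gives a $1$-transition on $\Z$ of length $8k+4$ from
  $[C_0]$ to passing everywhere. Replace each $\mathit{pass}$ by the value of the assigned register in
  $[C_f]$. Acceptable decisions become compatible values, so we obtain a sequence of consistent
  assignments from $[C_0]$ to $[C_f]$ as in Lemma~\ref{lem:machine}. \qed
\end{proof}

\begin{theorem}\label{thm:exact}
  \begin{enumerate}[label=(\roman*)]
    \item Deciding whether a norm system has an optimal local code is EXPSPACE-complete. Hardness holds
          for two agents and four norms of weight $1$.
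    \item If a system of size $N$ has an optimal code, it has one of depth $2^{2^{O(N)}}$.
    \item There are two-agent systems of size polynomial in $m$ that have optimal codes, but only of depth
          $2^{\Omega(2^m)}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For a system of size $N$, the numbers $|S|$, $|D|$ and $L$ are at most $2^N$. A policy on
  $\TT_t\times\TT_u$ consists of partial maps $D_i^2\to D_i$. It can be stored and checked in exponential
  space, and there are at most $|D|^{|D|^2}$ such policies. We can therefore guess the $\beta_t$ and then
  guess each transition one policy at a time. Proposition~\ref{prop:small} and Savitch's theorem give
  membership in EXPSPACE. Shortest transitions repeat no policy, so we may take
  $\ell\leq|D|^{|D|^2}$, which gives (ii).

  Hardness follows from Proposition~\ref{prop:hard}. For (iii), apply the same proposition to a machine
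  that runs through all binary words between its end markers, clears its tape and accepts. Its computation
  has length at least $2^{2^m-3}$. \qed
\end{proof}

\begin{remark}
  With only two levels, the upper one imposes no constraint. A small certificate is then essentially the
  criterion of~\cite{LLT07} for first-order definability, which is NP-complete to check for explicitly
  given structures. If $c$ is given as an explicit table, the proof above, with a tape of polynomial
  length, shows that our problem is PSPACE-complete. Three levels suffice for this increase.
\end{remark}

\section{The Square Cannot Be Improved}\label{sec:sharp}
Certificates record paths between policies. A code that attains $\rho$ may also have to fill in a loop
formed by such paths, and we show that this makes $\rho$ uncomputable.

We reduce from the following problem. Given a finite simplicial complex $K$ and three distinct vertices
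$v_1,v_2,v_3$ that are pairwise joined by edges, is the loop $v_1v_2v_3v_1$ contractible in the polyhedron
$|K|$? This problem is undecidable, as used in~\cite{GK99,HR97}. Indeed, by the Novikov--Boone theorem
some finite complex has a fundamental group with unsolvable word problem~\cite{Rot95}, and any closed edge
path can be joined to a new triangle by attaching a triangulated annulus. The positive instances are
recursively enumerable, since a contraction can be given by finitely many elementary moves on edge paths.

Fix a rational $\alpha>1$, and let $K_j$ be the edge $\{v_1,v_2,v_3\}\setminus\{v_j\}$. We define a norm
system with facts $p_1,p_2,p_3$, in which agent~1 chooses a vertex $v$ of $K$ and agent~2 a nonempty face
$F$. The joint decision is
\begin{itemize}
  \item \emph{ideal} if $v=v_j$ and $F=\{v_j\}$ for some $j$ such that $p_j$ is false;
  \item \emph{acceptable} if $v\in F$, and $F\subseteq K_j$ for every $j$ such that $p_j$ is true.
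\end{itemize}
Ideal decisions are acceptable. They cost $1$, other acceptable decisions cost $\alpha$, and the remaining
ones cost $\alpha^2$. By Remark~\ref{rem:penalty}, these costs come from norms with integer weights after
multiplication by a constant, which does not affect ratios.

\begin{proposition}\label{prop:loop}
  This system has $\rho=\alpha$ if the loop is contractible, and $\rho=\alpha^2$ otherwise.
\end{proposition}

\begin{proof}
  A policy that is ideal everywhere uses a single $j$ on each connected component. Hence $\opt(\M)=1$ iff
  each component of $\M$ has some $p_j$ false throughout. Every code has ratio $1$, $\alpha$ or
  $\alpha^2$. Its ratio is at most $\alpha$ iff it is acceptable at all worlds of all situations of
  optimum~$1$.

  \emph{No code is optimal.} Let $\Z=\M$ have one world, where all facts are false. An optimal code chooses
  some $(v_j,\{v_j\})$ there. Let $\M'$ add a world where only $p_j$ is true, which neither agent can
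  distinguish from the first. Then $\opt(\M')=1$, so the code chooses a different ideal decision in $\M'$.
  Lemma~\ref{lem:cylinder} gives a $1$-transition on $\Z$ between the two. But distinct ideal decisions
  differ for both agents, a contradiction.

  For the remaining two steps, let $\Delta=\{y\in[0,1]^3\mid y_1+y_2+y_3=1\}$, let $\Delta_j$ be its side
  $y_j=0$, and let $e_j$ be the opposite corner. The loop is the map $\partial\Delta\to|K|$ that sends $e_j$
  to $v_j$ and is affine on each side.

  \emph{If $\rho\leq\alpha$, the loop is contractible.} Let $\kappa$ have depth $k$ and ratio at most
  $\alpha$. Given a triangulation of $\Delta$, form the situation whose worlds are the pairs $(z,\Phi)$ of a
  face $\Phi$ and a vertex $z\in\Phi$. The names are $z$ for agent~1 and $\Phi$ for agent~2, and $p_j$ is true
  iff $\Phi$ lies in $\Delta_j$. Every vertex $z$ has a coordinate $z_j\geq1/3$. If the triangulation is fine
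  enough relative to $k$, no face occurring in $N_k(z,\Phi)$ reaches the corresponding side $\Delta_j$. Every
  neighborhood then has optimum $1$, and by Lemma~\ref{lem:local} the code is acceptable everywhere.

  Consequently, the decisions of agent~1 map the vertices of each face $\Phi$ into the face chosen by agent~2
  at $\Phi$. They define a simplicial map $\Delta\to|K|$ that sends $\Delta_j$ into $|K_j|$. In particular it
  sends each $e_j$ to $v_j$. Straight-line homotopies within the three edges deform its restriction to
  $\partial\Delta$ into the loop, which is therefore contractible.

  \emph{If the loop is contractible, then $\rho\leq\alpha$.} Extend the loop to a continuous map
  $g_0:\Delta\to|K|$. On the compact set $Q=\{y\in[0,1]^3\mid\max_jy_j=1\}$ define
  $g(y)=g_0(y/(y_1+y_2+y_3))$. Then $y_j=0$ implies $g(y)\in|K_j|$. The open stars of the vertices cover
  $|K|$. By the Lebesgue number lemma there is $k\geq1$ such that, for each $y\in Q$, all points of $Q$
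  within distance $1/k$ of $y$ in the maximum norm are mapped by $g$ into the open star of one vertex
  $\nu(y)$.

  For a cell $x$, let $m_j(x)$ be its distance to the nearest cell containing a $p_j$-world, and define
  $y(x)\in[0,1]^3$ by $y(x)_j=\min(k,m_j(x))/k$. This point depends only on $\tp^k(x)$. If $y(x)\in Q$, the
  code lets agent~1 choose $\nu(y(x))$, and agent~2 the smallest face whose simplex contains $g(y(x))$.
  Otherwise it prescribes a fixed decision.

  Let $w$ be a world of a situation of optimum $1$. Some $p_j$ is false throughout its component, so
  $y(w_1),y(w_2)\in Q$. These points are at distance at most $1/k$. Hence $g(y(w_2))$ lies in the open star
  of $\nu(y(w_1))$, which means that $v\in F$ for the chosen $v$ and $F$. If some $p_j$ is true at $w$, then
  $y(w_2)_j=0$, and so $F\subseteq K_j$. The joint decision is therefore acceptable. \qed
\end{proof}

\begin{theorem}\label{thm:sharp}
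  The following hold already for norm systems with two agents and three facts.
  \begin{enumerate}[label=(\roman*)]
    \item For every rational $\alpha>1$, no algorithm distinguishes the systems with $\rho=\alpha$ from those
          with $\rho=\alpha^2$.
    \item No algorithm returns a code of ratio less than $\rho^2$ on every system with $1<\rho<\infty$.
    \item No computable function of the system bounds the least depth of a code of ratio $\rho$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Proposition~\ref{prop:loop} gives (i). For the systems of that proposition, it is semi-decidable whether a
  given code has ratio $\alpha^2$: search for a situation of optimum $1$ in which it takes an unacceptable
  decision. Given an algorithm as in (ii), the loop is non-contractible iff the returned code has ratio
  $\alpha^2$. Given a bound as in (iii), it is non-contractible iff all of the finitely many functions from
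  types of that depth to decisions have ratio $\alpha^2$. In either case the non-contractible instances would
  be recursively enumerable, and contractibility would be decidable. \qed
\end{proof}

\begin{remark}
  For a $1$-cell $x$, the condition $m_j(x)\leq m$ is expressed by the alternating chain
  $\hat B_1\hat B_2\hat B_1\cdots p_j$ with $m+1$ operators, and similarly for agent~2. The code in
  Proposition~\ref{prop:loop} thus needs only the restricted conditions mentioned in
  Remark~\ref{rem:format}. Theorem~\ref{thm:sharp} therefore also holds if codes are confined to that format.
\end{remark}

\section{Conclusions and Future Work}
We studied the replacement of weighted norms about facts and joint decisions by norms conditioned on each
agent's own beliefs, for agents with true beliefs and under worst-case evaluation. A lossless replacement
exists exactly when there is a small certificate, that is, when suitable policies for the different
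violation levels can be connected by changing one agent's behavior at a time. This is EXPSPACE-complete to
decide, and the resulting norms may have to refer to beliefs of doubly exponential depth. When some loss is
unavoidable, a finite price of locality can be met effectively up to squaring, and in general no more
closely.

Several questions remain. Our positive results use arbitrary belief formulas as conditions, and we do not
know whether they extend to codes in the restricted vocabulary of~\cite{EC26}. They also rely on true
beliefs; for mistaken agents, the right benchmark for a code has yet to be identified. Finally, it would be
useful to find natural classes of norm systems whose certificates are short and whose codes are small enough
for practical use.

\end{document}
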